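# READONCE: Optimal Interplay of Buffer Size and Release Frequency for Federated Learning with Reactive Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in federated learning (FL) keep only a small buffer of their data streams, and the data they receive often depend on models that are already deployed. A released model discloses information about the buffer, so later data can be correlated with it, and the usual guarantee of reservoir sampling is lost. This paper determines the resulting cost. Consider regularized convex losses with Lipschitz constant $G$, strong convexity $c$ and condition number $\kappa$. With storage for $B$ samples and $K$ model releases under steady arrival, the optimal dimension-free training error is

$$\Theta\Big(\frac{G^2}{cB}\,\min\{K,\ \sqrt\kappa,\ B^{1/3}\}\Big),$$

against $\Theta(G^2/(cB))$ without feedback. We also find the optimal error, up to absolute constants, for arbitrary growth of the stream. The lower bound covers every randomized algorithm with that much memory, whatever it stores. The matching algorithm keeps a standard priority reservoir but reads each entry in at most one update. In contrast, training to convergence on a reservoir can have constant error at the second release, however large the buffer is.

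**Index Terms:** Federated Learning, Streaming Data, Limited Storage, Batch Size, Lower Bounds

## 1 Introduction

Federated learning at the network edge must keep a model current while data continue to arrive and most of them cannot be stored. Liu et al. [1] study this setting with DYNAMITE, which adjusts batch sizes and aggregation frequency online and fills each client's buffer by reservoir sampling [2]. Their goal is a model that, in every round, performs nearly as well as one trained on the whole stream so far. Their experiments show that the buffer size matters, but it does not appear in their error bound. The analysis regards a batch from the reservoir as an unbiased sample of the stream.

That view requires the stream to be independent of the buffer. In deployed systems, the current model helps decide which frames are captured, which items are shown and which words are typed [3]. Since the model was trained on the buffer, the new data depend on the buffer too. They can move the optimum to a region where the stored samples no longer represent the discarded ones.

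Frequent releases therefore keep the model fresh but also expose the buffer. This leads to our question: *how much storage does it take to release an accurate model $K$ times, and how should batches be drawn from that storage?*

We answer it for regularized convex learning, with the following **technical contributions**.

1. *Matching error bounds (Section 4).* A single quantity, computed from the arrival counts, the storage and the condition number, gives the optimal error up to absolute constants. The lower bound allows arbitrary sketches, pooled memory, and unlimited computation and communication.

2. *Closed-form relation between storage and release frequency (Section 5).* Under steady arrival, normalized error $\varepsilon$ requires storage of order $\varepsilon^{-1}\min\{K,\sqrt\kappa,\varepsilon^{-1/2}\}$, and this suffices. Reusing the whole reservoir is polynomially suboptimal even for a linear SVM.

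3. *An optimal online algorithm (Section 6).* READONCE sets its update times and batch sizes from the fraction of new data. It keeps a constant number of model-sized vectors per device, and raw samples stay on the devices.

## 2 Related Work

**FL with streaming data** has been studied through sample weighting [4], online data selection [5], and admission and retention policies [6]. As in [1], the data process in these works does not respond to the released models. Performative prediction [3] models such responses, but its subject is equilibria and risk, not storage.

**Adversarially robust streaming** is the closest line of work; see [7] for a survey. Reservoir sampling is robust once its size exceeds a complexity measure of the query class [8], [9]. For general convex losses, uniform guarantees of this kind grow with the dimension [10], [11]. Sketch switching [12] uses an independent summary each time the answer changes. Combined with the stability bound of [10], it gives the $K$ and $B^{1/3}$ terms of our upper bound, up to logarithms. For scalar outputs, differential privacy reduces the overhead to the square root of the number of changes [13], and Kaplan et al. [14] construct a scalar problem where this square root is necessary. We show that a *linear* overhead is necessary when the output is a model, and we find exactly where it stops growing. To our knowledge, the $\sqrt\kappa$ term and the matching lower bound are new.

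**The techniques** have several origins. Our algorithm combines the single-use principle of [12], the idea of difference estimators [15], the STORM recursion [16], and a linear correction as in DANE [17]. Variance reduction for growing datasets appears in [18], [19]. Our lower bound follows the trace-and-exclude strategy with encrypted queries of [20], which [14] brought to streaming. It uses the Beta-prior fingerprinting argument of [21] and the dense-source decomposition of [22]. See [23] for related extraction results and [24] for tracing in convex learning. Encoding many alternatives by nearly orthogonal vectors in a convex loss follows [11].

## 3 Preliminaries and Problem Formulation

### 3.1 Federated learning with reactive streams

There are $N$ clients, a parameter server (PS) and $K$ rounds. By round $k$, client $i$ has received $D_i^k$ samples. The total is $D_k=\sum_iD_i^k\ge1$. Listing all samples in order of arrival as $z_1,z_2,\dots$, define

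$$\bar f^k(w)=\frac1{D_k}\sum_{j\le D_k}f(w;z_j),\qquad F^k(w)=\bar f^k(w)+\frac c2\|w\|^2,\qquad w\in\mathbb R^d .$$

Round $k$ ends with the release of a model $w^{(k)}$. A round may contain several exchanges between the clients and the PS, and no data arrive during it.

The *arrival pattern*, meaning who receives a sample and when, is fixed in advance. The contents need not be. A **reactive source** chooses each sample as a randomized function of earlier samples and released models. It sees neither the buffers nor the algorithm's random choices. An **oblivious source** ignores the models.

### 3.2 Accuracy and storage

Let $\Delta_k(w)=F^k(w)-\min F^k$. As in the online formulation of [1], every round counts, so the *training error* is

$$\max_{k\le K}\ \mathbb E\,\Delta_k(w^{(k)}).$$

An algorithm has **storage $B$** if, between arrivals, the joint state of the clients and the PS fits in as many bits as $B$ samples occupy. Those bits may encode anything. For the lower bound we also grant a free random tape and unlimited computation and communication.

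**Table 1: Main notations**

| Symbol | Meaning |
|---|---|
| $K$ | Number of rounds (model releases) |
| $B$, $B_i$ | Total storage, buffer size of client $i$ |
| $D_k$ | Number of samples received by round $k$ |
| $G$, $\beta$, $c$ | Lipschitz, smoothness and regularization constants |
| $\varepsilon$ | Target error, in units of $G^2/c$ |

## 4 Training Error Bound Analysis

**Assumption 1.** *Each $f(\cdot\,;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *Each $f(\cdot\,;z)$ is $\beta$-smooth, with $\kappa=\beta/c\in[1,\infty]$. If $\kappa=\infty$, no smoothness is required and $\nabla f$ denotes a fixed choice of subgradient.*

For finite $\kappa$, these imply the smoothness, Polyak–Łojasiewicz, variance and gradient-divergence conditions used in [1]. Our lower bound therefore applies under those conditions too.

For $\gamma>0$, let $J(\gamma)$ be the largest $J$ for which there are rounds $k_1<\dots<k_J$ with

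$$D_{k_{r+1}}\ge(1+\gamma)D_{k_r}\quad(r<J),\qquad D_{k_J}\le2D_{k_1}. \tag{1}$$

Thus $J(\gamma)$ counts the releases, within one doubling of the data, that are separated by relative growth $\gamma$. We have $1\le J(\gamma)\le\min\{K,1+1/\gamma\}$. Define

$$\Psi=\sup_{\gamma\ge\kappa^{-1/2},\ \gamma>0}\ \min\Big\{\gamma^2,\ \frac{J(\gamma)}B\Big\}. \tag{2}$$

Taking $\gamma=1$ shows that $\Psi\ge1/B$.

**Theorem 1 (Achievable error).** *Suppose that Assumptions 1–2 hold and that*

$$B_i\ge\max\Big\{B\max_k\frac{D_i^k}{D_k},\ 6\ln(NKB)\Big\}\quad\text{for all } i. \tag{3}$$

*Run READONCE with any $\varepsilon\ge4160\,\Psi$. In every dimension and against every reactive source, its training error is at most $13\,\varepsilon G^2/c$.*

**Theorem 2 (Lower bound for all algorithms).** *Fix $G,c,\kappa,B$ and an arrival pattern with $D_1\ge2000B$. For every sufficiently large $\ell$, there are a loss on $2\ell$-bit samples satisfying Assumptions 1–2 and a reactive source such that every algorithm with storage $B$ has training error at least $10^{-9}\,\Psi G^2/c$. With the other parameters fixed, the model dimension is $d=O(\log\ell)$.*

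The proofs are in Appendices A and B. We have not optimized the constants.

Condition (3) assigns storage in proportion to the data shares. It can be met with $\sum_iB_i=O(B)$ when each share is stable up to a constant factor and entitles its client to at least $6\ln(NKB)$ slots. The two theorems then match. Since a model in Theorem 2 is much shorter than a sample, the auxiliary vectors of READONCE fit in one extra slot there (see Remark 1).

The three parts of (2) have distinct meanings.

- The ratio $J/B$ is the error from dividing the buffer among $J$ releases. An accurate release must expose many stored samples, and the source can then make those samples useless.
- The cap $\gamma^2$ is the damage that a fraction $\gamma$ of new data can do if the model is left unchanged.
- The restriction $\gamma\ge\kappa^{-1/2}$ comes from smoothness. Smaller changes barely alter the individual gradients, so earlier gradient estimates remain useful.

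## 5 Optimal Buffer Size and Theories

The results of this section are proved in Appendix C. The two corollaries assume (3) and $D_1\ge2000B$.

### 5.1 Case 1: Smooth arrival

**Corollary 1 (Interplay of $B$ and $K$).** *Every arrival pattern has $\Psi\le\frac2B\min\{K,\sqrt\kappa,B^{1/3}\}$. If $D_k=kD_1$, then also $\Psi\ge\frac1{4B}\min\{K,\sqrt\kappa,B^{1/3}\}$, and the optimal training error is*

$$\Theta\Big(\frac{G^2}{cB}\min\{K,\sqrt\kappa,B^{1/3}\}\Big).$$

**Implication I.** Error $\varepsilon G^2/c$ takes storage of order $\varepsilon^{-1}\min\{K,\sqrt\kappa,\varepsilon^{-1/2}\}$. At first, each release costs as much storage as solving the problem once. Beyond $\min\{\sqrt\kappa,\varepsilon^{-1/2}\}$ releases, further ones are free up to a constant factor.

### 5.2 Case 2: Burst arrival or no feedback

**Corollary 2.** *The optimal training error is $\Theta(G^2/(cB))$, for all $K$ and $\kappa$, if the source is oblivious or if $D_k$ takes $O(1)$ distinct values.*

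The factor $\min\{K,\sqrt\kappa,B^{1/3}\}$ is therefore due entirely to feedback. For storage, steady arrival is the hardest pattern.

### 5.3 Case 3: Reusing the reservoir

Consider one client with a uniform reservoir of size $B$. Suppose that each round releases the minimizer of the regularized loss on the reservoir. This is the model that prolonged training on the buffer aims at.

**Theorem 3 (Failure of reuse).** *Let $K=2$, $D_1=n\ge2B$ and $D_2=2n$. A reactive source can force this method to have training error at least:*

*(a) $1/(150\sqrt B)$ for the hinge-loss linear SVM with unit-norm features, $c=0.1$ and $B\ge8$;*

*(b) $1/200$ for a loss with $G=c=\kappa=1$, for every $B$.*

**Implication II.** READONCE has error $O(1/B)$ on these instances, and it also stores a reservoir. Reservoir sampling is thus an optimal storage rule. The loss comes from training again on samples that have already influenced a released model.

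## 6 Online Adaptive Control Algorithm

### 6.1 Data sampling

Clients keep the entries of lowest random priority. Poisson priorities make disjoint priority intervals, called *bands*, independent.

> **Algorithm 1: READONCE (procedure at client $i$)**
>
> On arrival of a sample $z$:
> 1. Draw a unit-rate Poisson process on $[0,\infty)$. Each point $p$ gives an entry $(p,z)$. Only the first $B_i$ points are needed.
> 2. Keep the $B_i$ entries of lowest priority seen so far.
> 3. Add $\nabla f(u;z)$ to an accumulator, where $u$ is the current model.

### 6.2 The workflow of the control algorithm

The PS moves a threshold $\theta$ downward and takes each batch from a band that has not been read before.

> **Algorithm 2: READONCE (procedure at the PS)**
>
> Initialize $u=v=0$, $D=0$, $\theta=\infty$. In round $k$:
> 1. Set $x=1-D/D_k$. If $x<\sqrt\varepsilon$, release $u$ and end the round.
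> 2. Set $a=\min\{1,\sqrt\kappa\,x\}$, $\ s=260a/\varepsilon$ and $\theta\leftarrow\min\{\theta,B/(2D_k)\}$.
> 3. Set $\tilde v=(1-x)v+(\text{sum of accumulators})/D_k$. Reset the accumulators.
> 4. Let $\hat f=\frac1s\sum f(\cdot\,;z)$, summed over entries with priority in $(\theta-s/D_k,\theta]$. Define $\hat f'$ likewise for $(\theta-2s/D_k,\theta-s/D_k]$.
> 5. Compute $\hat w=\arg\min_w\big\{\hat f(w)+(1-a)\langle\tilde v-\nabla\hat f(u),w\rangle+\frac c2\|w\|^2\big\}$. Let $w^+$ be its projection onto the ball of radius $G/c$.
> 6. Set $v\leftarrow\nabla\hat f'(w^+)+(1-a)(\tilde v-\nabla\hat f'(u))$.
> 7. Set $u\leftarrow w^+$, $D\leftarrow D_k$ and $\theta\leftarrow\theta-2s/D_k$. Release $u$.

A round that passes Step 1 is an *update*. The objective in Step 5 is a sum over clients, so a distributed gradient or subgradient method can minimize it.

**Remark 1 (Precision).** The proof allows a rounding error of norm $\varepsilon G/4$ in $\tilde v$, which covers the rounding of $v$ and the accumulators. It also allows Step 5 to project any point within distance $\varepsilon G/(2c)$ of $\hat w$. Priorities need only $O(\log(KBD_K))$ bits. Indeed, those above $B/2$ are never used, and with probability $1-O(1/B)$ none lies within $1/(KBD_K)$ of any of the $O(K)$ thresholds.

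### 6.3 Marginal error bound

Both lemmas assume $\varepsilon\ge4160\Psi$.

**Lemma 1 (The bands last).** *The threshold $\theta$ never becomes negative.*

**Lemma 2 (Marginal bound).** *If no entries are discarded, then after an update in round $k$,*

$$\mathbb E\,\Delta_k(u)\le4\varepsilon G^2/c,\qquad \mathbb E\|v-\nabla\bar f^k(u)\|^2\le(1-a/2)\,\varepsilon G^2 .$$

**Intuition of Lemma 2.** A fraction $x$ of new data raises the error of the old model by $O(x^2G^2/c)$. By convexity and smoothness, correcting the model changes individual gradients by $O(\sqrt\kappa\,xG)$ in root mean square. So only a fraction $a\approx\sqrt\kappa\,x$ of the gradient estimate needs renewing, which takes $O(a/\varepsilon)$ fresh samples. When $a<1$, doubling the update frequency halves the batch size and leaves the total consumption unchanged.

## 7 Conclusion

We have determined the storage needed to keep a regularized convex model accurate when its data react to it. The optimum is attained by a priority reservoir that is read once, with batch sizes set by the fraction of new data.

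The lower bound is a worst-case statement that uses high dimension and long samples, so particular loss families may need less storage. The upper bound is in expectation for each round and assumes that arrival counts do not react to the model. Nonconvex losses and the communication needed within a round remain open.

## Appendix A: Proof of Theorem 1 and Lemmas 1–2

In Appendices A and B, replace $f(w;z)$ by $(c/G^2)f(Gw/c;z)$. Then $G=c=1$ and $\beta=\kappa$. The update rounds, the values of $x,a,s$ and the bands depend only on the arrival pattern, so they are deterministic.

### A.1 Proof of Lemma 1

Let $\gamma=\max\{\kappa^{-1/2},\sqrt\varepsilon\}$. Since $\gamma^2>\Psi$, definition (2) gives $J(\gamma)\le B\Psi$. Every update has $x\ge\sqrt\varepsilon$, so $a=\min\{1,x/\gamma\}$.

Consider the updates whose counts $D_k$ lie in an interval $[m,2m)$. Mark the first. Then repeatedly mark the first update whose count is at least $1+\gamma$ times the last marked count. At most $J(\gamma)$ updates are marked. The values of $x$ over each run of unmarked updates sum to less than $\gamma$. Hence the values of $a$ over the interval sum to at most $2J(\gamma)$.

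Summing over the intervals $[2^jD_k,2^{j+1}D_k)$, the total band length used from update $k$ onward is

$$T_k=\sum_{\text{updates }k'\ge k}\frac{2s_{k'}}{D_{k'}}\le\frac{520}{\varepsilon}\sum_{j\ge0}\frac{2J(\gamma)}{2^jD_k}=\frac{2080\,J(\gamma)}{\varepsilon D_k}\le\frac B{2D_k}.$$

By induction, $\theta\ge T_k$ after Step 2 of update $k$. This proves the lemma. ∎

### A.2 Two auxiliary lemmas

**Lemma 3 (Drift).** *If $k'\le k$ and $x=1-D_{k'}/D_k$, then $\Delta_k(w)\le2\Delta_{k'}(w)+4x^2$ for all $w$.*

*Proof.* The function $F^k-F^{k'}$ is $2x$-Lipschitz. Let $w_0$ minimize $F^{k'}$ and $w_1$ minimize $F^k$. By strong convexity,

$$\Delta_k(w)\le\Delta_{k'}(w)-\tfrac12\|w_1-w_0\|^2+2x\|w_1-w_0\|+2x\|w-w_0\|.$$

The two middle terms sum to at most $2x^2$. The last is at most $\frac12\|w-w_0\|^2+2x^2\le\Delta_{k'}(w)+2x^2$. ∎

The next lemma is the stability argument of [10], adapted to Poisson batches.

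**Lemma 4 (Stability).** *Let $\varphi_1,\dots,\varphi_n$ be convex and Lipschitz, and let $R(w)=\frac12\|w\|^2+\langle b,w\rangle$. Let $N_j$ be independent Poisson variables of mean $s/n$. Put $\Phi=\frac1n\sum_j\varphi_j+R$, and let $\hat w$ minimize $\hat\Phi=\frac1s\sum_jN_j\varphi_j+R$. Then for every fixed $w$,*

$$\mathbb E\,\Phi(\hat w)-\Phi(w)\le\frac1s\,\mathbb E\,\frac1n\sum_j\|\nabla\varphi_j(\hat w)\|^2 .$$

*Proof.* Let $\hat w^j$ minimize $\hat\Phi+\varphi_j/s$. This function is 1-strongly convex and has subgradient $\nabla\varphi_j(\hat w)/s$ at $\hat w$. Hence $\|\hat w^j-\hat w\|\le\|\nabla\varphi_j(\hat w)\|/s$, and convexity gives

$$\varphi_j(\hat w)-\varphi_j(\hat w^j)\le\|\nabla\varphi_j(\hat w)\|^2/s.$$

The Poisson identity $\mathbb E[N_j\varphi_j(\hat w)]=\frac sn\mathbb E\,\varphi_j(\hat w^j)$ yields

$$\mathbb E[\Phi(\hat w)-\hat\Phi(\hat w)]=\frac1n\sum_j\mathbb E[\varphi_j(\hat w)-\varphi_j(\hat w^j)].$$

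Finally, $\mathbb E\,\hat\Phi(\hat w)\le\mathbb E\,\hat\Phi(w)=\Phi(w)$. ∎

### A.3 Proof of Lemma 2

We use induction over updates and allow the errors of Remark 1. Consider an update in round $k$, and let $u$ be the previous model. The samples, $u$ and $\tilde v$ depend only on the source's randomness and on earlier bands. Conditionally on them, the numbers of entries of each sample in the two new bands are independent Poisson variables of mean $s/D_k$.

Let $\zeta=\tilde v-\nabla\bar f^k(u)$. The accumulators contain the gradients of all new samples. So $\zeta$ equals $1-x$ times the previous error of $v$, plus the rounding error. The previous weight $a'$ is at least $\sqrt\varepsilon$. The induction hypothesis and Lemma 3 therefore give

$$(\mathbb E\|\zeta\|^2)^{1/2}\le(1-a'/4)\sqrt\varepsilon+\varepsilon/4\le\sqrt\varepsilon,\qquad\mathbb E\,\Delta_k(u)\le8\varepsilon+4x^2\le12x^2. \tag{4}$$

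The first update has $a=1$ and does not need (4).

Define

$$\varphi_j(w)=f(w;z_j)-(1-a)\langle\nabla f(u;z_j),w\rangle,\qquad V(w)=\frac1{D_k}\sum_j\|\nabla\varphi_j(w)\|^2.$$

If $a=1$, then $V\le1$. If $a<1$, then $\kappa$ is finite. Let $w^*$ minimize $F^k$. A convex $\kappa$-smooth function satisfies

$$\|\nabla f(w)-\nabla f(w^*)\|^2\le2\kappa\big[f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\big].$$

Averaged over the samples, the bracket equals $\Delta_k(w)-\frac12\|w-w^*\|^2$. Since $\nabla\varphi_j(w)=a\nabla f(w;z_j)+(1-a)(\nabla f(w;z_j)-\nabla f(u;z_j))$, we obtain

$$V(w)\le2a^2+8\kappa\big(\Delta_k(w)+\Delta_k(u)\big). \tag{5}$$

Projection onto the unit ball does not increase $F^k$, because $\bar f^k$ is 1-Lipschitz. On that ball $F^k$ is 2-Lipschitz. Thus $\Delta_k(w^+)\le\Delta_k(\hat w)+\varepsilon$, even with an inexact Step 5.

Let $X=\mathbb E\,\Delta_k(\hat w)$. It is finite because $\|\hat w\|$ is at most $\|\tilde v\|$ plus $2/s$ times a Poisson count. If $a<1$, then $\kappa\varepsilon\le\kappa x^2=a^2$. So (4) and (5) give

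$$\frac1s\max\{\mathbb E\,V(\hat w),\ \mathbb E\,V(w^+)\}\le S:=\frac{a(106\varepsilon+8X)}{260}. \tag{6}$$

This also holds when $a=1$.

Apply Lemma 4 conditionally, with $b=(1-a)\tilde v$. Then $\hat\Phi$ is the objective of Step 5 and $\Phi=F^k+(1-a)\langle\zeta,\cdot\rangle$. By strong convexity,

$$\Phi(\hat w)-\Phi(w^*)\ge\tfrac12\Delta_k(\hat w)-(1-a)^2\|\zeta\|^2 .$$

Hence $X\le2\varepsilon+2S\le2\varepsilon+(212\varepsilon+16X)/260$, which gives $X\le3\varepsilon$. It follows that $\mathbb E\,\Delta_k(w^+)\le4\varepsilon$ and $S\le a\varepsilon/2$.

The second band is independent of $w^+$. The new $v$ therefore has conditional mean $\nabla\bar f^k(w^+)+(1-a)\zeta$ and conditional variance $V(w^+)/s$. Its mean squared error is at most $(1-a)^2\varepsilon+S\le(1-a/2)\varepsilon$. ∎

### A.4 Proof of Theorem 1

If $\varepsilon>1$, the algorithm always releases $0$, whose error is at most $1/2$. Assume $\varepsilon\le1$, so that round 1 is an update.

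In the run without discarding, Lemmas 2 and 3 bound the expected error in every round by $8\varepsilon+4\varepsilon=12\varepsilon$.

In round $k$, only entries of priority at most $B/(2D_k)$ are read. The number $Y$ of such entries at client $i$ is Poisson with mean at most $B_i/2$, by (3). Therefore

$$\Pr(Y>B_i)\le2^{-B_i}\,\mathbb E\,2^Y\le(e/4)^{B_i/2}\le e^{-B_i/6}.$$

By (3) and a union bound, the actual run coincides with the run without discarding, except with probability $1/B$. Every released model lies in the unit ball, as does every minimizer, so its error is at most 4. The training error is thus at most $12\varepsilon+4/B\le13\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

**Proposition 1.** *Let $\kappa^{-1/2}\le\gamma\le1$, and let $J$ be an integer with $1\le J\le\min\{J(\gamma),\gamma^2B\}$. Then Theorem 2 holds with the lower bound $10^{-8}J/B$. If $J=1$, the source is oblivious.*

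To deduce the theorem, choose an admissible $\gamma$ for which the minimum in (2) is at least $\Psi/2$. If this minimum is at most $1/B$, apply the proposition with $\gamma=J=1$. Otherwise $J(\gamma)\ge2$, so $\gamma\le1$, and we take $J=\lfloor\min\{J(\gamma),\gamma^2B\}\rfloor\ge B\Psi/4$.

We now prove the proposition. Fix rounds $k_1<\dots<k_J$ satisfying (1), and set

$$D=D_{k_1},\qquad n=\lfloor D/2\rfloor\ge1000B,\qquad\nu=B/J\ge\gamma^{-2}\ge1,\qquad\sigma=1/40.$$

We take an integer $h$ large, and then $\ell$ large. The notation $o(1)$ refers to these limits and is uniform over algorithms.

The first $n$ samples will carry secret keys. Later samples steer the optimum to a place where the model must estimate the mean of vectors encrypted under those keys.

### B.1 The loss

**Pads.** Regard a key $\chi\in\{0,1\}^\ell$ as a polynomial of degree less than $\ell$ over the field with $2^{Jh+2\lceil\log_2\ell\rceil}$ elements. A *seed* is a pair $(\alpha,\alpha')$ of field elements. The first $Jh$ bits of $\alpha'\chi(\alpha)$, read as signs, form $J$ *pads* in $\{\pm1\}^h$.

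Two distinct polynomials agree at a uniform $\alpha$ with probability at most $2^{-Jh}/\ell$. When they disagree, $\alpha'$ times their difference is uniform. So under a uniform seed, two distinct keys produce the same list of pads with probability at most

$$p=2^{-Jh}(1+1/\ell). \tag{7}$$

**Queries.** A *query* $q$ consists of a stage $r\le J$ and, for each $j\le n$, a seed and a mask $m_j\in\{\pm1\}^h\cup\{0\}$. A *keyed sample* is a pair $z=(j,\chi)$. Its *payload* under $q$ is

$$\xi_z(q)=h^{-1/2}\,m_j\odot P,$$

where $P$ is the $r$th pad of $\chi$ under the $j$th seed and $\odot$ is the coordinatewise product.

Let $Q$ be the set of queries. With $h$ fixed, $\log|Q|=O(\log\ell)$. Choose unit vectors $e_q\in\mathbb R^{d_1}$ with $|\langle e_q,e_{q'}\rangle|\le\sigma\gamma^2$ for $q\ne q'$. Random sign vectors and Hoeffding's inequality give such a family with $d_1=O(\gamma^{-4}\log|Q|)$.

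**Losses.** The model space is $\mathbb R^{d_1}\otimes\mathbb R^{1+h}$. For a keyed sample, define

$$g_z(q)=\sigma\,e_q\otimes(\gamma,\xi_z(q)),\qquad C_z=\operatorname{conv}\{g_z(q):q\in Q\},$$

$$f(w;z)=\max_{g\in C_z}\Big\{\langle g,w\rangle-\frac{\gamma^2}2\|g\|^2\Big\}.$$

This function is convex, and its gradient is the projection of $w/\gamma^2$ onto $C_z$. It is therefore $\gamma^{-2}$-smooth and $\sqrt2\sigma$-Lipschitz, and $\gamma^{-2}\le\kappa$.

The first $n$ samples of the stream are keyed. Stage $r$ consists of the subsequent samples that arrive by round $k_r$ and belong to no earlier stage. Their number $n_r$ satisfies $n_1\ge D/2$, and $n_r\ge\gamma D$ for $r\ge2$. To pose a query $q_r$, the source gives each of them the linear loss

$$w\mapsto-\frac{\gamma D}{2n_r}\big\langle(e_{q_r}-e_{q_{r-1}})\otimes(1,0),\,w\big\rangle,\qquad e_{q_0}=0 .$$

These losses are 1-Lipschitz, and their sum over the stages telescopes. Samples after round $k_J$ have zero loss. For large $\ell$, every sample can be described in $2\ell$ bits. Unused strings are given zero loss.

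**Lemma 5 (Reading the mean).** *Let $\xi_1,\dots,\xi_n$ be the payloads under $q_r$, with mean $\bar\xi$. Suppose that $\langle\xi_j,\bar\xi\rangle\le2\gamma^2$ for all $j$. Then $F^{k_r}$ is minimized at*

$$w^*=e_{q_r}\otimes(\lambda-\rho\sigma\gamma,\ -\rho\sigma\bar\xi),\qquad\rho=\frac n{D_{k_r}}\in\Big[\frac15,\frac12\Big],\quad\lambda=\frac{\gamma D}{2D_{k_r}}\in\Big[\frac\gamma4,\frac\gamma2\Big].$$

*Proof.* We have $\lambda-\rho\sigma\gamma\ge\gamma/5$ and $\|w^*\|\le1$. Fix one of the $n$ keyed samples $z$, and write $g=g_z(q_r)$ and $g'=g_z(q')$ for $q'\ne q_r$. Then

$$\langle w^*,g\rangle\ge\sigma\gamma^2/5-\sigma^2\gamma^2=7\sigma^2\gamma^2,\qquad\langle w^*,g'\rangle\le2\sigma^2\gamma^2 .$$

Since $\langle g,g-g'\rangle\le4\sigma^2$, we get $\langle w^*/\gamma^2-g,\ g'-g\rangle\le0$ for every such $g'$. So $g$ is the projection, and $\nabla f(w^*;z)=g$. Consequently

$$\nabla F^{k_r}(w^*)=w^*+\rho\sigma\,e_{q_r}\otimes(\gamma,\bar\xi)-\lambda\,e_{q_r}\otimes(1,0)=0.\qquad∎$$

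Define $y_r$ from the released model as follows. Contract $w^{(k_r)}$ with $e_{q_r}$, keep the last $h$ coordinates, multiply by $-1/(\rho\sigma)$, and project onto the unit ball. Under the hypothesis of Lemma 5, $\|y_r-\bar\xi\|\le200\|w^{(k_r)}-w^*\|$. By strong convexity,

$$\Delta_{k_r}(w^{(k_r)})\ge\|y_r-\bar\xi\|^2/80000. \tag{8}$$

### B.2 The source

The source draws independent uniform keys $\chi_j$ and seeds for $j\le n$, and sends the samples $(j,\chi_j)$. Let $P_{j,r}$ be their pads. The source maintains a set of *exposed* indices, starting from $A_0=\emptyset$. Stage $r$ has four steps.

1. Draw $\mu_r\in\mathbb R^h$ with independent coordinates distributed as $h^{-1/2}(2U-1)$, where $U\sim\mathrm{Beta}(\nu,\nu)$. Then $\mathbb E\|\mu_r\|^2=1/(2\nu+1)$.
2. For $j\notin A_{r-1}$, independently draw $\xi_j\in\{\pm h^{-1/2}\}^h$ with independent coordinates and mean $\mu_r$. For $j\in A_{r-1}$, set $\xi_j=0$. Let $\bar\xi_r=\frac1n\sum_j\xi_j$.
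3. Pose the query with the drawn seeds and the masks $m_j=\sqrt h\,\xi_j\odot P_{j,r}$. Sample $j$ then has payload $\xi_j$.
4. After round $k_r$, compute $\delta_r=y_r-(1-|A_{r-1}|/n)\mu_r$. Form $A_r$ by adding every $j\notin A_{r-1}$ with $\langle\delta_r,\xi_j-\mu_r\rangle>h^{-1/4}$.

If $J=1$, no sample depends on a released model.

Given the past, $\langle\xi_j,\bar\xi_r\rangle$ is an average of $h$ independent variables in $[-1,1]$. Its mean is at most $\frac1{2\nu+1}+\frac1n\le\gamma^2$. By Chebyshev's inequality, the hypothesis of Lemma 5 holds in all stages with probability $1-o(1)$. Since $\|y_r-\bar\xi_r\|^2\le4$, by (8) it suffices to prove

$$\frac1J\sum_r\mathbb E\|y_r-\bar\xi_r\|^2\ge\frac J{1000B}-o(1). \tag{9}$$

### B.3 The memory determines few pads

Fix the algorithm's random tape. Its state after the $n$ keyed samples partitions the $2^{n\ell}$ key lists into at most $2^{2B\ell}$ classes. We refine each class as in [22].

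While the remaining part $Y$ of the class has at least $2^{n\ell-3B\ell}$ elements, choose a maximal set $I\subseteq[n]$, possibly empty, such that some value of $\chi_I$ occurs in at least a fraction $2^{-|I|\ell/2}$ of $Y$. Remove the lists with that value as one *cell*. Each cell has two properties.

- We have $2^{-|I|\ell/2}\le2^{(n-|I|)\ell}/|Y|\le2^{3B\ell-|I|\ell}$, so $|I|\le6B$.
- By maximality, for every set $T$ disjoint from $I$, each value of $\chi_T$ has probability at most $2^{-|T|\ell/2}$ within the cell.

The leftover parts have total probability at most $2^{-B\ell}$. Treat each as an exceptional cell with $I=\emptyset$.

Draw two independent key lists from a nonexceptional cell, and let $n'=n-|I|$. By (7) and the second property, the probability that all their pads outside $I$ agree under common random seeds is at most

$$\sum_{T\subseteq[n]\setminus I}2^{-|T|\ell/2}p^{\,n'-|T|}=2^{-Jhn'}\big(1+1/\ell+2^{Jh-\ell/2}\big)^{n'}=2^{-Jhn'}(1+o(1)).$$

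So the $\chi^2$-divergence of these pads from the uniform distribution, averaged over the seeds, is $o(1)$. The same follows for total variation distance.

The rest of the interaction depends on the keys only through the algorithm's state and the pads. We may therefore replace all pads outside $I$ by independent uniform strings. This changes the left side of (9) by $o(1)$.

We make one further change: only indices in $I$ may become exposed. Call the result the *ideal game*. Let $\mathcal F_r$ consist of the tape, the cell, the seeds and all stages before $r$, and put $O_r=I\setminus A_{r-1}$. Given $\mathcal F_r$, the stage-$r$ masks outside $I$ are uniform and independent of $\mu_r$ and all the $\xi_j$. Hence

$$y_r\text{ is independent of }\big(\mu_r,(\xi_j)_{j\notin I}\big)\text{ given }\mathcal F_r\text{ and }(\xi_j)_{j\in O_r}. \tag{10}$$

For $j\notin I$, the score $\langle\delta_r,\xi_j-\mu_r\rangle$ therefore has mean zero and variance at most $4/h$, because $\|\delta_r\|\le2$. The probability that any such score exceeds $h^{-1/4}$ is at most $4Jn/\sqrt h$. The second change thus also costs only $o(1)$, and it remains to prove (9) in the ideal game.

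### B.4 Accurate releases expose many samples

Define

$$S_r=\sum_{j\in O_r}(\xi_j-\mu_r)-2\nu\mu_r .$$

Under the Beta prior, the posterior mean of $\mu_r$ given $\mathcal F_r$ and $(\xi_j)_{j\in O_r}$ is $\sum_{j\in O_r}\xi_j/(|O_r|+2\nu)$. So $S_r$ has conditional mean zero, and (10) gives $\mathbb E\langle y_r,S_r\rangle=0$. Also,

$$\mathbb E[\langle\mu_r,S_r\rangle\mid\mathcal F_r]=-\frac{2\nu}{2\nu+1}\le-\frac23 .$$

Since $|A_{r-1}|\le6B\le n/4$, we conclude that $\mathbb E\langle\delta_r,S_r\rangle\ge1/2$.

Now keep only the newly exposed indices:

$$Z_r=\sum_{j\in A_r\setminus A_{r-1}}(\xi_j-\mu_r)-2\nu\mu_r .$$

Each omitted index has score at most $h^{-1/4}$, so

$$\mathbb E\langle\delta_r,Z_r\rangle\ge1/2-o(1). \tag{11}$$

For distinct $j,j'\in O_r$, the conditional expectation of $|\langle\xi_j-\mu_r,\xi_{j'}-\mu_r\rangle|$ given $\mathcal F_r$ is at most $h^{-1/2}$. Bounding the cross terms by their absolute values over all pairs gives

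$$\mathbb E\|Z_r\|^2\le2\big(4\,\mathbb E|A_r\setminus A_{r-1}|+n^2h^{-1/2}\big)+4\nu .$$

An index is exposed at most once, and $|A_J|\le6B$. Hence

$$\sum_r\mathbb E\|Z_r\|^2\le48B+4\nu J+o(1)=52B+o(1).$$

Summing (11) over $r$ and applying the Cauchy–Schwarz inequality gives

$$\frac1J\sum_r\mathbb E\|\delta_r\|^2\ge\frac J{208B}-o(1).$$

Finally, $\mathbb E\|\bar\xi_r-(1-|A_{r-1}|/n)\mu_r\|^2\le1/n\le1/(1000B)$. Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, the left side of (9) is at least

$$\frac J{416B}-\frac1{1000B}-o(1).$$

This proves (9), Proposition 1 and Theorem 2. ∎

## Appendix C: Proof of Corollaries 1–2 and Theorem 3

**Corollary 1.** For admissible $\gamma$, we have $J(\gamma)\le\min\{K,2\sqrt\kappa\}$. If $\gamma\le B^{-1/3}$, then $\gamma^2\le B^{-2/3}$. Otherwise $J(\gamma)/B\le2B^{-2/3}$. This proves the upper bound on $\Psi$.

If $D_k=kD_1$ and $\gamma\le1$, start at round $\lceil K/2\rceil$ and take steps of $\lceil\gamma K\rceil$ rounds. The resulting rounds satisfy (1), so

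$$J(\gamma)\ge\frac K{2\lceil\gamma K\rceil}\ge\frac14\min\{K,1/\gamma\}.$$

Choose $\gamma=\max\{\kappa^{-1/2},B^{-1/3}\}$, for which $\gamma^2\ge1/(\gamma B)$. This gives the lower bound on $\Psi$. Now apply Theorems 1 and 2. ∎

**Corollary 2.** The lower bound is Proposition 1 with $\gamma=J=1$. If $D_k$ takes $O(1)$ values, then $J(\gamma)=O(1)$ and Theorem 1 applies.

For an oblivious source, train in each round on all entries of priority at most $B/(2D_k)$, and project onto the ball of radius $G/c$. Lemma 4 with $s=B/2$ and the overflow estimate of Appendix A.4 bound the error by $6G^2/(cB)$. ∎

**Theorem 3.** Let $S\subseteq[n]$ index the reservoir in round 1. Let $\pi$ be the fraction of new samples in the round-2 reservoir. Then $\mathbb E\pi=1/2$, and every old sample still stored has its index in $S$. Let $b_0,\dots,b_n$ be orthonormal.

*(a)* Let $f(w;z)=\max\{0,1-\langle z,w\rangle\}$, with labels absorbed into the features. The optimality conditions write the reservoir's minimizer as $w=\sum_z\lambda_zz$, with $0\le\lambda_z\le1/(cB)$. Moreover, $\lambda_z>0$ implies $\langle z,w\rangle\le1$, and $\lambda_z<1/(cB)$ implies $\langle z,w\rangle\ge1$.

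First send $z_j=(b_0+b_j)/\sqrt2$ for $j\le n$. By symmetry and uniqueness, the stored samples have equal multipliers, and these are positive. The support of $w^{(1)}$ therefore reveals $S$. Next send $n$ copies of $z'=B^{-1/2}\sum_{j\in S}b_j$.

For $w=w^{(2)}$, let $t=\langle w,b_0\rangle\ge0$, and let $\lambda'$ be the total multiplier of the copies of $z'$. Then $\langle z',w\rangle=\lambda'+t/\sqrt B$. Suppose that $\pi\ge1/20$, which has probability at least $9/19$. We claim that

$$t\le\sqrt2-\frac1{2\sqrt B}.$$

This is clear if $t=0$. Otherwise some old sample has a positive multiplier, and its margin condition gives $t\le\sqrt2-\lambda'/\sqrt B$. Either $\lambda'=\pi/c\ge1/2$, or $\lambda'\ge1-t/\sqrt B\ge1/2$. The claim follows.

Increase $t$ by $\delta=1/(2\sqrt B)$. The old samples outside $S$ form at least a quarter of the stream, and each of their losses falls by $\delta/\sqrt2$. No other loss rises, and the regularizer rises by at most $0.1\sqrt2\,\delta$. Therefore

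$$\mathbb E\,\Delta_2(w^{(2)})\ge\frac9{19}\Big(\frac1{4\sqrt2}-\frac{\sqrt2}{10}\Big)\frac1{2\sqrt B}\ge\frac1{150\sqrt B}.$$

*(b)* Take orthonormal vectors $e_T$ indexed by the $B$-element subsets $T\subseteq[n]$, and let $C_j=\operatorname{conv}(\{0\}\cup\{e_T/2:j\notin T\})$. With $w=(w',w'')$, give sample $j\le n$ the loss

$$\tfrac12\langle b_j,w'\rangle+\max_{g\in C_j}\big\{\langle g,w''\rangle-\tfrac12\|g\|^2\big\}.$$

It is convex, 1-Lipschitz and 1-smooth. The first release has $w'=-\frac1{2B}\sum_{j\in S}b_j$, which reveals $S$. Now send $n$ copies of the loss $-\langle e_S,w''\rangle$.

At $w''=te_S$, the $w''$-gradient of sample $j$ is the projection of $te_S$ onto $C_j$. It is $0$ if $j\in S$. It is $te_S$ if $j\notin S$ and $0\le t\le1/2$.

The reservoir's minimizer thus has $w''=\pi e_S$. The true minimizer has $w''=t^*e_S$, where $t^*=1/(3-B/n)\le2/5$. By strong convexity and Jensen's inequality,

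$$\mathbb E\,\Delta_2(w^{(2)})\ge\tfrac12\big(\tfrac12-\tfrac25\big)^2=\tfrac1{200}.\qquad∎$$
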